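\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\begin{flushleft}
{\Large\bfseries Sharp Bounds for Nonadaptive Semi-Quantitative Group Testing with Saturating Outcomes}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{SUMMARY}
A pooled assay can often count the infected samples in a group, but only up to a saturation level $m$. When each of $n$ individuals is infected independently with a constant probability $p$, at least $n/m$ nonadaptive tests of this kind are known to be necessary for exact recovery. We double this bound. For every $m\geq2$, any scheme with at most $(2/m-\eps)n$ tests succeeds with exponentially small probability, whatever the sizes of its groups. The new constant is optimal: a scheme based on regular graphs succeeds with $(2/m+o(1))n$ tests whenever $(m-1)^2p(1-p)\leq1$. In particular, at every constant infection rate, individual testing is asymptotically optimal for $m=2$, and the optimal number of tests is $(2/3+o(1))n$ for $m=3$. For large $m$, we show that the optimal number of tests per individual is $(1+o(1))(2/m+2h(p)/\log_2m)$, uniformly over $0<p\leq1/2$, where $h$ is the binary entropy function.

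\section*{INTRODUCTION}

Group testing (GT) identifies the infected members of a population by testing pooled samples~\cite{dorfman}. In nonadaptive GT, all groups are fixed before any outcome is seen. With binary outcomes and a constant infection rate, this restriction removes the benefit of pooling. Aldridge~\cite{aldridge} proved that fewer than $n$ tests leave an error probability bounded away from zero. Bay, Price and Scarlett~\cite{bps} proved that with $(1-\eps)n$ tests the error probability tends to one, as long as $p\log n\to\infty$ and $p\leq 1/2$.

Semi-quantitative group testing (SQGT) allows more informative outcomes~\cite{emad}. In the saturation model~\cite{dyachkov,cgm}, a test returns the number of infected individuals in the group, capped at $m$. Nambiar et al.~\cite{nambiar} used this model for qPCR screening and extended Aldridge's argument to it. Their Theorem~1 states that, for constant $p$, a nonadaptive scheme with fewer than $n/m$ tests has error probability at least a positive constant depending on $m$ and $p$. To our knowledge, this result and the usual entropy bound are the best lower bounds available in this regime, and no matching scheme has been given for any $m\geq2$.

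Several neighboring models are better understood. For binary tests of size at most $m$ and $n^\theta$ infections with $\theta<1/2$, Gebhard et al.~\cite{gebhard} found the threshold $2n/(m+1)$. The counting argument behind that value adapts to the saturation model, but we show that the value is not attainable there for $m\geq2$. Recent converses for threshold tests~\cite{hofstad,tran} concern one-bit outcomes and restricted classes of designs, so they do not apply to saturating tests. Without saturation, the problem is that of coin weighing~\cite{er,sc}.

We prove that $(2/m-o(1))n$ tests are necessary at every constant infection rate, and that this many suffice in an explicit range of rates. For $m=2$ and $m=3$, the range includes all rates. For large $m$, we also determine the optimal number of tests to first order at every rate up to $1/2$.

\section*{ALGORITHMS AND RESULTS}

\subsection*{Basics of the Saturation Model}
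The infection statuses $X=(X_1,\dots,X_n)$ are independent Bernoulli$(p)$ variables, where $0<p<1$. We write $\rho=\min(p,1-p)$. A \emph{design} is a list of $T$ subsets of $[n]=\{1,\dots,n\}$, called tests. The outcome of test $t$ is
\[
Y_t=\min\Big(m,\sum_{i\in t}X_i\Big).
\]
A nonadaptive \emph{scheme} consists of a design and a decoder, and it succeeds if the decoder recovers $X$ exactly from $Y=(Y_t)_t$. This is the setting of~\cite[Theorem 1]{nambiar}. There is no limit on the size of a test or on the number of tests per individual.

We call a test \emph{small} if it has at most $m$ members, and \emph{large} otherwise. A small test always returns the exact count.

\subsection*{A Lower Bound for All Nonadaptive Schemes}
Our main result is a strong converse.

\begin{thm}\label{thm:lower}
For every $m\geq2$ and $\eps>0$ there is a constant $C=C(m,\eps)$ with the following property. For all $n\geq1$ and $p\in(0,1)$, every nonadaptive scheme with $T\leq(2/m-\eps)n$ tests succeeds with probability at most
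\[
\exp\big(-e^{-C/\rho}\,n\big).
\]
\end{thm}

Taking $\eps=1/m$ recovers the theorem of~\cite{nambiar} for $m\geq2$, now with an error probability that tends to one exponentially fast. The bound also tends to zero when $p$ varies with $n$ and $\rho\log n\to\infty$. Some condition of this kind is needed, since $o(n)$ binary tests suffice when $p=o(1/\log n)$~\cite{bps}.

The arguments of~\cite{aldridge,bps,nambiar} look for individuals whose status can be changed, one at a time, without affecting any outcome. They cannot go beyond $n/m$, because $n/m$ small tests covering the population detect every single change. We look instead for a bounded set of individuals whose statuses can be changed together. The changes must cancel in every small test, and saturation must be able to hide them in every large test. Supplement Section~\ref{s:swap} shows that such a set exists in every design with at most $(2/m-\eps)n$ tests. Supplement Section~\ref{s:lower} deduces the theorem.

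\subsection*{A Graph-Based Scheme That Meets the Bound}
The matching scheme has three steps.
\begin{itemize}
\item Identify the individuals with the edges of a random $m$-regular graph on $2n/m$ vertices. For each vertex, test the group of edges that meet it.
\item In the same round, test separately each individual that lies on a short closed trail, together with a vanishing random fraction of the others.
\item Subtract the separately tested individuals from the counts. Among the remaining edges, find a subgraph whose degrees equal the remaining counts, and declare its edges infected.
\end{itemize}
The parameters and the analysis are given in Supplement Section~\ref{s:graph}.

\begin{thm}\label{thm:upper}
For every $m\geq2$ there are nonadaptive schemes with $(2/m+o(1))n$ small tests and a polynomial-time decoder whose error probability tends to zero as $n\to\infty$, uniformly over all $p$ satisfying
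\begin{equation}\label{eq:range}
(m-1)^2\,p(1-p)\leq1 .
\end{equation}
\end{thm}

Under~\eqref{eq:range}, the optimal success probability therefore jumps from zero to one at $2/m$ tests per individual. The table gives some examples.

\begin{center}
\begin{tabular}{cccl}
\hline
$m$ & Lower bound of~\cite{nambiar} & Exact threshold & Infection rates covered include\\
\hline
$2$ & $n/2$ & $n$ & all $p\in(0,1)$\\
$3$ & $n/3$ & $2n/3$ & all $p\in(0,1)$\\
$4$ & $n/4$ & $n/2$ & $0<p\leq0.127$\\
$5$ & $n/5$ & $2n/5$ & $0<p\leq0.066$\\
$8$ & $n/8$ & $n/4$ & $0<p\leq0.020$\\
\hline
\end{tabular}
\end{center}

\subsection*{Higher Infection Rates}
The threshold cannot equal $2/m$ for all $m$ and $p$. At $p=1/2$ and $m\geq6$, the entropy bound $n/\log_2(m+1)$ already exceeds $2n/m$. For large $m$, the cost in Theorem~\ref{thm:lower} and the cost of collecting $nh(p)$ bits of information add up. Put
\[
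\tau(m,p)=\frac2m+\frac{2h(p)}{\log_2m}.
\]

\begin{thm}\label{thm:all}
For every $\eps>0$ there is $m_0$ such that the following holds for all $m\geq m_0$ and all $p\in(0,1/2]$, as $n\to\infty$.
\begin{itemize}
\item[(a)] Every nonadaptive scheme with at most $(1-\eps)\tau(m,p)\,n$ tests succeeds with probability $e^{-\Omega(n)}$.
\item[(b)] Some nonadaptive scheme with at most $(1+\eps)\tau(m,p)\,n$ tests succeeds with probability $1-o(1)$.
\end{itemize}
\end{thm}

The second term of $\tau$ is the familiar coin-weighing rate~\cite{er,sc}, for groups containing on the order of $m$ infections. Since $m_0$ does not depend on $p$, the theorem includes the range $p=\Theta(1/m)$, where the two terms are comparable. The proof is in Supplement Section~\ref{s:all}.

\section*{Discussion}
An assay that distinguishes between zero, one and several infected samples gives no first-order saving in a single round, however low the constant infection rate. Three-level assays do give savings with two rounds~\cite{nambiar}, so in this model the second round is essential to those savings. The first level at which a single round helps is $m=3$, where it saves exactly one third of the tests.

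For fixed $m\geq4$ and $p$ outside the range~\eqref{eq:range}, we do not determine the exact constant. Theorem~\ref{thm:lower} still applies there, and for $p\leq1/2$ Theorem~\ref{thm:all} gives the answer up to a factor that tends to one with $m$. We also do not claim that~\eqref{eq:range} is the largest range in which $2/m$ is attainable. All results concern noiseless outcomes and exact recovery.

\section*{Methods}
\subsection*{Conventions}
Entropies are in bits, $\log$ means $\log_2$, and $d_H$ is the Hamming distance. A \emph{singleton} is a test with one member. In lower bounds we take the design and the decoder to be deterministic; the randomized case follows by averaging.

\subsection*{Standard results used}
Besides the inequalities of Markov, Chebyshev, Chernoff and Fano, we use the following.
\begin{itemize}
\item \emph{Harris--FKG inequality}~\cite{fkg}. Under a product measure on $\{0,1\}^n$, increasing events $E_1,\dots,E_r$ satisfy $\Pr[\bigcap_jE_j]\geq\prod_j\Pr[E_j]$.
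\item \emph{Marton's coupling}~\cite{marton}. Let $\mu$ be a product measure on $\{0,1\}^n$ and let $\mu(\mathcal D)>0$. There is a coupling of $X\sim\mu$ and $X'\sim\mu(\cdot\mid\mathcal D)$ with $\E\, d_H(X,X')\leq\sqrt{n\ln(1/\mu(\mathcal D))}$.
\item \emph{Entropy and variance}~\cite{ct}. An integer-valued random variable with variance at most $V$ has entropy at most $\frac12\log(2\pi e(V+1/12))$.
\item \emph{Degree-constrained subgraphs}~\cite{lp}. A subgraph of a multigraph with prescribed degrees can be found in polynomial time, if one exists.
\end{itemize}

\section{Supplementary Information}

\subsection{Designs with few tests contain a small swap}\label{s:swap}

For $z\in\{-1,0,1\}^n$, let $z^+$ and $z^-$ be the sets where $z$ equals $1$ and $-1$. The \emph{size} of $z$ is the size of its support. We call $z$ \emph{balanced} if $z\neq0$ and $\sum_{i\in t}z_i=0$ for every small test $t$. A large test $t$ \emph{blocks} $z$ if
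\[
\max(|t\cap z^+|,\,|t\cap z^-|)\geq|t|-m+1 .
\]
A \emph{swap} is a balanced vector that no large test blocks. Blocking requires at least two entries of the same sign. Hence a unit vector, or a difference of two unit vectors, is never blocked.

\begin{prop}\label{prop:swap}
Let $m\geq2$, $\eps>0$, $K=\lceil1/\eps\rceil$ and $L=m^2K$. Every design with $T\leq(2/m-\eps)n$ has a swap of size at most $L$.
\end{prop}

The rest of this section proves the proposition.

\medskip\noindent\textbf{The case $m=2$.}
Form a multigraph on $[n]$ whose edges are the tests of size two. A component with $v$ individuals contains at least $v-1$ nonempty small tests. If it contains exactly $v-1$, then it is a tree with no singleton, and a proper coloring by $\pm1$ gives a balanced vector supported on it. With $T_s$ small tests, there are at least $n-T_s$ such components.

A large test $t$ that blocks one of these vectors has at least $|t|-1>|t|/2$ members in the component, so it blocks no other. At least $n-T\geq\eps n$ of the vectors are therefore swaps. Their supports are disjoint, so one of them has size at most $1/\eps$.

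\medskip\noindent\textbf{The graph of small tests.}
From now on, let $m\geq3$ and suppose that there is no swap of size at most $L$. We will show that $mT-2n\geq-T/K$.

Let $d(i)$ be the number of small tests containing $i$. We call $i$ a \emph{pendant} if $d(i)=1$, an \emph{edge} if $d(i)=2$, and a \emph{hub} if $d(i)\geq3$. Let $G$ be the graph whose vertices are the small tests and in which each edge joins the two small tests containing it. Each pendant is attached to its unique small test. Since there is no swap of size one or two, every $d(i)$ is positive, $G$ is simple, and each vertex has at most one pendant.

Alternating signs along a closed trail of even length give a balanced vector. So do alternating signs along a sequence consisting of a pendant, a path of $G$, and another pendant.

\medskip\noindent\textbf{Weights from large tests.}
For a large test $t$ and a set $S\subseteq[n]$, put
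\[
\lambda_t(S)=\frac{m\,|t\cap S|}{|t|},\qquad
\lambda(S)=\sum_{t\text{ large}}\lambda_t(S),\qquad
\alpha=\frac{2m}{m+1}\geq\frac32 .
\]
Each large test distributes a total weight of $m$. If $t$ has size $m+j$ and blocks $z$, then
\begin{equation}\label{eq:block}
\max(\lambda_t(z^+),\lambda_t(z^-))\geq\frac{m(j+1)}{m+j}\geq\alpha .
\end{equation}

\begin{clm}\label{c:light}
Suppose that $|S|\leq L$, that $\lambda(S)<2$, and that $S$ supports a balanced vector. Then there are distinct $i,i'\in S$ such that $z_i=z_{i'}\neq0$ for every balanced $z$ supported in $S$.
\end{clm}
\begin{proof}
All these vectors are blocked. By~\eqref{eq:block} and $2\alpha>2$, they are all blocked by the same test $t$, say of size $m+j$. Since $m(j+2)/(m+j)\geq2$, we have $|t\cap S|\leq j+1$. Blocking then forces $|t\cap S|=j+1\geq2$, and each vector must be constant and nonzero on $t\cap S$.
\end{proof}

\begin{clm}\label{c:count}
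A set of edges and pendants on $v$ vertices of $G$ that supports no balanced vector has at most $4v/3$ elements.
\end{clm}
\begin{proof}
By treating components separately, we may assume that the edges form a connected graph on the $v$ vertices. There is at most one pendant, and every cycle is odd. Two cycles sharing exactly one vertex would form an even closed trail. The union of two distinct cycles sharing more than one vertex would contain three internally disjoint paths with common ends, and hence an even cycle. The cycles are therefore vertex-disjoint. There are at most $v/3$ of them, so there are at most $v-1+v/3$ edges.
\end{proof}

\noindent\textbf{The weight of a tree.}
The next claim measures the cost of blocking all paths between pendants.

\begin{clm}\label{c:tree}
Let $S$ consist of the edges of a subtree of $G$ with at most $mK$ vertices, together with the $\ell$ pendants attached to those vertices. Then $\lambda(S)\geq3/2$ if $\ell=2$, and $\lambda(S)\geq\ell$ if $\ell\geq3$.
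\end{clm}
\begin{proof}
Regard each pendant as an edge leading to a new vertex of degree one, called a \emph{terminal}. This makes $S$ the edge set of a tree. For a set $Q$ of terminals, let $F(Q)$ be the edge set of the smallest subtree containing $Q$. The path between two terminals carries a balanced vector of size at most $L$. Some test blocks this vector, and we say that the test blocks the pair. The case $\ell=2$ follows from~\eqref{eq:block}. We prove that $\lambda(F(Q))\geq|Q|$ whenever $|Q|\geq3$.

Color the vertices of the tree properly in black and white. Let $P(a,b)$ be the set of edges that the path from $a$ to $b$ crosses from black to white. The two sign classes of this path are $P(a,b)$ and $P(b,a)$. Given a large test $t$, choose a height function $\phi$ on the vertices such that the white end of each edge $i$ is higher than its black end by $\lambda_t(\{i\})$. Then
\[
\phi(b)-\phi(a)=\lambda_t(P(a,b))-\lambda_t(P(b,a)).
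\]
Suppose that $t$ blocks every pair in $Q$, and list $Q$ as $a_1,\dots,a_r$ in nondecreasing order of height. By~\eqref{eq:block},
\begin{equation}\label{eq:walk}
\sum_{j=1}^{r-1}\lambda_t(P(a_j,a_{j+1}))\geq(r-1)\alpha .
\end{equation}
The walk that visits $a_1,\dots,a_r$ in order lies in a tree, so its successive crossings of any edge alternate in direction.

\emph{Three terminals.} The walk crosses each edge at most twice, so~\eqref{eq:walk} counts each edge at most once. A test $t$ that blocks all three pairs therefore has $\lambda_t(F(Q))\geq2\alpha$. If there is no such test, then two different tests each block a pair. In both cases $\lambda(F(Q))\geq2\alpha\geq3$.

\emph{Four terminals.} Name the terminals $1,2,3,4$ so that $F(Q)$ consists of a possibly empty middle path $M$, legs to $1$ and $2$ at one end, and legs to $3$ and $4$ at the other. Consider the tests that block at least one pair. If there are three or more, then $\lambda(F(Q))\geq3\alpha>4$.

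Suppose there is just one, $t$. The sum~\eqref{eq:walk} counts each leg edge at most once and each edge of $M$ at most twice, so $\lambda_t(F(Q))+\lambda_t(M)\geq3\alpha$. The paths $12$ and $34$ are edge-disjoint and avoid $M$, so $\lambda_t(F(Q))-\lambda_t(M)\geq2\alpha$. Hence
\[
m\geq\lambda_t(F(Q))\geq\frac{5\alpha}{2}=\frac{5m}{m+1}.
\]
This forces $m\geq4$, and then the right side is at least $4$.

Suppose there are exactly two, $t$ and $t'$. If either puts weight at least $2\alpha$ on $F(Q)$, the total is at least $3\alpha$. We may therefore assume that neither blocks all pairs of a triple, and that neither blocks both $12$ and $34$. Say that $t$ blocks $12$ and $t'$ blocks $34$. In the array
\[
\begin{matrix}13&14\\23&24\end{matrix}
\]
$t$ blocks at most one pair in each column, and $t'$ blocks at most one in each row. All four pairs are blocked, so one test blocks $13,24$ and the other blocks $14,23$. Each test thus blocks three paths that have no edge common to all three. It follows that each puts weight at least $3\alpha/2$ on $F(Q)$, and the total is again at least $3\alpha$.

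\emph{Five or more terminals.} We use induction on $|Q|$. Root $F(Q)$ at a terminal, and choose a lowest vertex with at least three terminals below it. Each branch below this vertex, including the edge that joins it to the vertex, contains a set $R$ of one or two terminals. Some of these branches together contain three or four terminals. By the cases already proved, their total weight is at least their number of terminals, so one of them has weight at least $|R|$. That branch is edge-disjoint from $F(Q\setminus R)$, which has weight at least $|Q|-|R|$ by induction.
\end{proof}

\noindent\textbf{Deficits of components.}
Let $\Gamma$ be a component of $G$ with $v$ vertices and $\ell$ pendants, and let $S(\Gamma)$ be its set of edges and pendants. Define its \emph{deficit} as
\[
\df(\Gamma)=\ell-\lambda(S(\Gamma))-\sum_{t\in\Gamma}(m-|t|).
\]
The sizes of the small tests sum to $\sum_id(i)$, and $\lambda([n])$ is $m$ times the number of large tests. Therefore
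\begin{equation}\label{eq:identity}
mT-2n=\sum_{q\text{ a hub}}\big(d(q)-2+\lambda(\{q\})\big)-\sum_\Gamma\df(\Gamma).
\end{equation}

First let $v\geq K$. A spanning tree of $\Gamma$ can be split into vertex-disjoint subtrees with between $K$ and $mK$ vertices each. To see this, note that a tree with maximum degree at most $m$ and more than $mK$ vertices has an edge with at least $K$ vertices on each side. Otherwise we could direct every edge away from its side with fewer than $K$ vertices, and a sink would show that the tree has at most $1+m(K-1)$ vertices. By Claim~\ref{c:tree}, the number of pendants of each subtree exceeds its weight by at most one. The components with $v\geq K$ thus have total deficit at most $T/K$.

Call $\Gamma$ \emph{deficient} if $v<K$ and $\df(\Gamma)>0$. A \emph{port} of $\Gamma$ is a pair $(q,t)$, where $t$ is a vertex of $\Gamma$ and $q\in t$ is a hub.

\begin{clm}\label{c:ports}
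A deficient component has either $\ell=1$ and deficit at most $1$, or $\ell=2$ and deficit at most $1/2$. It has at least two ports. If $\ell=1$ and it has exactly two ports, then it is a single vertex or a triangle.
\end{clm}
\begin{proof}
The first assertion follows from Claim~\ref{c:tree}, applied to a spanning tree. That claim also gives $\ell-\lambda(S(\Gamma))\leq1$. Since the deficit is positive, every test in $\Gamma$ has exactly $m$ members, and $\lambda(S(\Gamma))<\ell$.

If $\ell=1$, then $S(\Gamma)$ supports no balanced vector, by~\eqref{eq:block}. If $\ell=2$, the same holds after one element is deleted, by Claim~\ref{c:light}. In both cases Claim~\ref{c:count} gives $|S(\Gamma)|\leq4v/3+\ell-1$. So the number $e$ of edges is at most $4v/3-1$. With $k$ ports we have $mv=2e+\ell+k$, and hence
\[
k+\ell\geq2+(m-8/3)v>2 .
\]
If $k+\ell=3$, then $m=3$, $v\leq3$ and $2e=3v-3$, so $\Gamma$ is a single vertex or a triangle.

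It remains to exclude $\ell=2$ and $k=1$. A vertex has at most one pendant, so $\Gamma$ would be a triangle with pendants at two of its vertices. The two routes between the pendants give balanced vectors whose supports share only the pendants. These have equal signs in one vector and opposite signs in the other, contrary to Claim~\ref{c:light}.
\end{proof}

\noindent\textbf{Charging the deficits to hubs.}
Each deficient component selects two of its ports, with different hubs if possible, and charges half of its deficit to each. We show that the ports of a hub $q$ receive a total charge of at most $d(q)-2+\lambda(\{q\})$.

Each port receives at most $1/2$. This settles the cases where $d(q)\geq4$ or at most two ports of $q$ are selected. In the remaining case, $q$ lies in exactly three small tests $t_1,t_2,t_3$, and all three ports are selected. Let $\Gamma_j$ be the component of $t_j$, and let $\ell_j$ be its number of pendants. It suffices to prove that
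\begin{equation}\label{eq:hub}
\df(\Gamma_1)+\df(\Gamma_2)+\df(\Gamma_3)\leq2+\lambda(\{q\}).
\end{equation}
This is immediate if two of the $\ell_j$ equal $2$. Otherwise, since a component selects only two ports, we can order the indices so that $\ell_1=\ell_2=1$ and $\Gamma_3\notin\{\Gamma_1,\Gamma_2\}$. The set
\[
U=\{q\}\cup S(\Gamma_1)\cup S(\Gamma_2)\cup S(\Gamma_3)
\]
has at most $3mK\leq L$ elements.

We construct a vector $y$ with $y_q=1$ whose sum is zero on every small test except $t_3$.
\begin{itemize}
\item If $\Gamma_1\neq\Gamma_2$, then for $j=1,2$ follow a path from $t_j$ that ends with the pendant of $\Gamma_j$. Give it alternating signs, starting with $-1$.
\item If $\Gamma_1=\Gamma_2$, the selection rule shows that $q$ is the only hub meeting this component. The component has exactly two ports and at least two vertices, so it is a triangle by Claim~\ref{c:ports}. Give the edge $t_1t_2$ the sign $-1$.
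\end{itemize}
Fix a spanning tree of $\Gamma_3$. Extend $y$ with alternating signs along the tree path from $t_3$ that ends with a pendant of $\Gamma_3$. The result is a balanced vector supported in $U$, so $\lambda(U)\geq\alpha>1$.

If $\ell_3=2$, we obtain two such vectors, and a third from the tree path between the two pendants. No individual lies in all three supports, so Claim~\ref{c:light} gives $\lambda(U)\geq2$. Thus $\lambda(U)\geq\ell_3$ in both cases. The left side of~\eqref{eq:hub} is at most $2+\ell_3-\lambda(U)+\lambda(\{q\})$, which proves~\eqref{eq:hub}.

The hub terms in~\eqref{eq:identity} therefore cover all deficient components, and $mT-2n\geq-T/K\geq-\eps n$. The hypothesis gives $mT-2n\leq-m\eps n$. This contradiction proves Proposition~\ref{prop:swap}.\qed

\subsection{From swaps to the lower bound}\label{s:lower}

We first show that many small swaps force a linear amount of uncertainty. The use of the FKG inequality with an average over individuals is due to Aldridge~\cite{aldridge}.

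\begin{lem}\label{l:entropy}
Let $L\geq1$ and $0<\beta\leq1$. Suppose that a design has at most $2n$ tests, and that for every $B\subseteq[n]$ with $|B|\leq\beta n$ it has a swap of size at most $L$ whose support avoids $B$. Then $H(X\mid Y)\geq e^{-C_1/\rho}n$, where $C_1=C_1(m,L,\beta)$.
\end{lem}
\begin{proof}
Put $u(i)=\sum_{t\ni i}1/|t|$. Since $\sum_iu(i)\leq2n$, at most $\beta n/2$ individuals have $u(i)>4/\beta$. Avoiding them, greedily choose swaps of size at most $L$ with disjoint supports until more than $\beta n/2$ individuals are covered. This gives supports $S_1,\dots,S_N$ with $N\geq\beta n/(2L)$. By the chain rule, and because conditioning reduces entropy,
\begin{equation}\label{eq:chain}
H(X\mid Y)\geq\sum_{j=1}^NH\big(X_{S_j}\mid Y,X_{[n]\setminus S_j}\big).
\end{equation}

Fix one of these swaps $z$, with support $S$. For each large test $t$ meeting $S$, let $E_t$ be the event that $t\setminus S$ has at least $\min(m,|t\setminus S|)$ infected members. With $w=\max(m,|t\setminus S|)$, we have $\Pr[E_t]\geq\Pr[\Bin(w,p)\geq m]$ and $|t|\leq w+L\leq2Lw$. Among $w$ trials there are $m$ disjoint groups of size $s=\lfloor w/m\rfloor\geq|t|/(4mL)$. Each group contains a success with probability at least $1-e^{-ps}\geq e^{-1/(ps)}$. Hence
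\[
\Pr[E_t]\geq\exp\Big(-\frac{4m^2L}{p\,|t|}\Big).
\]
The events $E_t$ are increasing, so their intersection $E$ satisfies
\[
\Pr[E]\geq\exp\Big(-\frac{4m^2L}{p}\sum_{i\in S}u(i)\Big)\geq\exp\Big(-\frac{16m^2L^2}{\beta p}\Big).
\]

The event $E$ depends only on $X_{[n]\setminus S}$. Fix a value of this vector for which $E$ holds, and compare the two completions in which the infected part of $S$ is $z^+$ or $z^-$. Small tests have equal outcomes, because $z$ is balanced. A large test $t$ meeting $S$ has at least
\[
\min\big(m,\;|t|-\max(|t\cap z^+|,|t\cap z^-|)\big)=m
\]
infected members in either completion, because it does not block $z$. The two completions thus give the same $Y$.

Each completion has probability at least $\rho^L$, and one of them has posterior probability at most $1/2$. So the corresponding term of~\eqref{eq:chain} is at least $\rho^L\Pr[E]$. Altogether,
\[
H(X\mid Y)\geq\frac{\beta n}{2L}\,\rho^L\exp\Big(-\frac{16m^2L^2}{\beta p}\Big).
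\]
The lemma follows from $p\geq\rho\geq e^{-1/\rho}$.
\end{proof}

A large conditional entropy does not by itself make success unlikely, because a few individuals may influence most of the tests. Individuals in very many tests are also set aside in~\cite{bps}. Here we modify the design so that each individual has bounded influence, and then apply Marton's coupling.

\begin{lem}\label{l:coupling}
There is $c=c(m)>0$ such that the following holds for all $0<\eta\leq1$. If a scheme with $T\leq n$ tests succeeds with probability at least $\exp(-cp^2\eta^{10}n)$, then some design with at most $T+\eta n$ tests has $H(X\mid Y)\leq\eta n$.
\end{lem}
\begin{proof}
Set
\[
\zeta=\frac{\eta^2}{24m^2},\qquad W=\Big\lceil\frac4{p\zeta}\Big\rceil,\qquad D=\Big\lceil\frac W\eta\Big\rceil,\qquad \delta=\Big(\frac{p\zeta^2\eta}{20}\Big)^2 .
\]
Then $\delta=cp^2\eta^{10}$ for a constant $c=c(m)$. Also $D+2\leq20/(p\zeta\eta)$, so $(D+2)\sqrt\delta\leq\zeta$. Since $Wp\geq4/\zeta\geq2m$, Chebyshev's inequality gives $\Pr[\Bin(W,p)<m]\leq4/(Wp)\leq\zeta$.

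Process the tests in order, choosing a subset of each as its \emph{core}. An individual becomes \emph{full} once it belongs to $D$ cores. If the current test has at least $W$ members that are not full, choose $W$ of them as its core and keep the test unchanged. Otherwise, let its core consist of all members that are not full, and replace the test by its core. At the end, at most $WT/D\leq\eta n$ individuals are full. Add a singleton for each of them, and let it be its own core.

The new design has at most $T+\eta n\leq2n$ tests. Each individual is in at most $D+1$ cores, and each test either equals its core or has a core of size $W$. Every individual removed from a test has a singleton, so the new outcomes determine the old ones. Hence there is a set $\mathcal D\subseteq\{0,1\}^n$ of probability at least $e^{-\delta n}$ on which the new outcome map is injective.

Couple $X$ with a vector $X'$ drawn from the prior conditioned on $\mathcal D$, so that $\E\,d_H(X,X')\leq\sqrt\delta\,n$. Let $Y$ and $Y'$ be their outcomes under the new design. If $Y_t\neq Y'_t$, then either $X$ and $X'$ differ on the core of $t$, or $t$ is an unchanged test whose core of size $W$ has fewer than $m$ infections under $X$. Therefore
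\[
\E\,d_H(X,X')+\E\,d_H(Y,Y')\leq(D+2)\sqrt\delta\,n+\zeta n\leq2\zeta n .
\]

Since $X'$ is a function of $Y'$, we have $H(X\mid Y)\leq H(Y'\mid Y)+H(X\mid X')$. If two variables with values in $\{0,\dots,m\}$ differ with probability $a$, then Fano's inequality bounds the entropy of either, given the other, by $h(a)+a\log m\leq2m\sqrt a$. We apply this to each of the at most $3n$ coordinates and use the Cauchy--Schwarz inequality:
\[
H(X\mid Y)\leq2m\sqrt{3n\cdot2\zeta n}=\eta n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\eps\leq2/m$. Put $\beta=\eps/3$, $L=m^2\lceil1/\beta\rceil$ and $\eta=\min(\beta,\frac12e^{-C_1/\rho})$, with $C_1=C_1(m,L,\beta)$. Suppose that the success probability is at least $\exp(-cp^2\eta^{10}n)$. Lemma~\ref{l:coupling} gives a design $A$ with at most $(2/m-2\beta)n$ tests and $H(X\mid Y)\leq\eta n$.

Let $|B|\leq\beta n$, and add to $A$ a singleton for each member of $B$. By Proposition~\ref{prop:swap}, the enlarged design has a swap of size at most $L$. This vector vanishes on $B$ and is a swap of $A$. Lemma~\ref{l:entropy} now gives $H(X\mid Y)\geq2\eta n$ for $A$, a contradiction.

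Finally, $cp^2\eta^{10}\geq e^{-C/\rho}$ for a suitable $C=C(m,\eps)$.
\end{proof}

\subsection{Analysis of the graph-based scheme}\label{s:graph}

Designs in which most individuals take part in two tests of bounded size appear in~\cite{gebhard}. Counting alternating circuits is a standard approach to recovering a planted subgraph; see, for example,~\cite{gaudio}. For $m=2$, individual testing proves Theorem~\ref{thm:upper}, so let $m\geq3$.

\medskip\noindent\textbf{The random graph.}
After giving singletons to fewer than $m$ individuals, we may assume that $m$ divides $n$. Take $2n/m$ vertices with $m$ slots each, and choose a uniformly random perfect matching of the $2n$ slots. Assign the individuals to the resulting $n$ edges by a uniformly random bijection. Each vertex gives one test, consisting of the edges that meet it.

A closed trail of length $r\leq n$, with a specified start and direction, is a sequence of distinct slots $a_1,b_1,\dots,a_r,b_r$. Here $a_j$ and $b_j$ belong to the same vertex, and $b_j$ is matched to $a_{j+1}$, with indices taken cyclically. Let $N_r$ be the number of these trails. There are at most $\prod_{j=0}^{r-1}(2n-2j)(m-1)$ candidate sequences, and each is matched as required with probability $\prod_{j=0}^{r-1}(2n-2j-1)^{-1}$. Since $2n-2j-1\geq r-j$,
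\begin{equation}\label{eq:trails}
\E N_r\leq(m-1)^r\prod_{j=0}^{r-1}\Big(1+\frac1{r-j}\Big)=(r+1)(m-1)^r .
\end{equation}

Let $g=\lceil\frac12\log_mn\rceil$. Add a singleton for every edge on a closed trail of length at most $g$; this includes all loops. Also add a singleton for each edge independently with probability $g^{-1/2}$. By~\eqref{eq:trails}, the expected number of singletons is
\[
O(g^3\sqrt n)+ng^{-1/2}=o(n).
\]
Call an edge \emph{open} if it has no singleton.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All tests are small, so the decoder knows the number of infected open edges at each vertex. It finds a set of open edges with these degrees in polynomial time.

Suppose that the answer is wrong. At each vertex, the wrongly labeled edges include equally many infected and healthy ones. Pair their slots accordingly. Following edges and pairs in turn produces a closed trail of open edges whose statuses alternate, and we may start it at an infected edge. A given trail of even length $r$ has this pattern with probability $(p(1-p))^{r/2}$, which is at most $(m-1)^{-r}$ by~\eqref{eq:range}.

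Let $N'_r$ be the number of closed trails of length $r$ that consist of open edges. For every $p$ satisfying~\eqref{eq:range}, the error probability is at most
\[
Z=\sum_{r>g}N'_r\,(m-1)^{-r},
\]
which depends only on the design. By~\eqref{eq:trails},
\[
\E Z\leq\sum_{r>g}(r+1)\big(1-g^{-1/2}\big)^r=O\big(g^{3/2}e^{-\sqrt g}\big)=o(1).
\]
By Markov's inequality, some realization of the design has both $Z=o(1)$ and $o(n)$ singletons.
\end{proof}

\subsection{Extension to all infection rates up to one half}\label{s:all}

In this section, $o_m(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in $p\in(0,1/2]$. We use the bound $h(p)\geq2p$ on this interval.

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
The outcome of a small test has variance at most $mp$. Every outcome has variance at most $2m$. Indeed, let $V$ be the number of infections in the test, and let $\mu=\E V$. If $\mu\leq2m$, the bound holds because truncation does not increase variance. If $\mu>2m$, the variance of $\min(m,V)$ is at most $m^2\Pr[V<m]\leq4m^2/\mu\leq2m$. The entropies of a small test and of an arbitrary test are thus at most, respectively,
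\[
H_0=\tfrac12\log\big(2\pi e(mp+\tfrac1{12})\big)
\quad\text{and}\quad
H_1=\tfrac12\log\big(2\pi e(2m+\tfrac1{12})\big).
\]
Note that $0\leq H_0\leq H_1$ and $H_1\geq1$.

Put $\beta=m^{-2}$ and $\eta=\min(\beta,\frac12e^{-C_1(m,2,\beta)/\rho})$. Suppose that a scheme with $T\leq n$ tests succeeds with probability at least $\exp(-cp^2\eta^{10}n)$. Lemma~\ref{l:coupling} gives a design with $T'\leq T+\beta n$ tests and $H(X\mid Y)\leq\eta n$. Let $T_s$ be its number of small tests.

By Lemma~\ref{l:entropy}, some set $B$ with $|B|\leq\beta n$ meets the support of every swap of size at most two. If we add singletons for $B$, then every individual is in a small test, and no small test has two pendants. Counting memberships, as for the bound $2n/(m+1)$ in~\cite{gebhard}, gives $m(T_s+|B|)\geq2n-(T_s+|B|)$. Hence
\[
T_s\geq\Big(\frac2{m+1}-\beta\Big)n .
\]
We also have $(h(p)-\beta)n\leq H(Y)\leq T_sH_0+(T'-T_s)H_1$. Combining the two bounds,
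\begin{equation}\label{eq:sum}
\frac Tn\geq\frac{h(p)}{H_1}+\frac2{m+1}-\frac{2H_0}{(m+1)H_1}-\frac3{m^2}.
\end{equation}

Since $H_1=(\frac12+o_m(1))\log m$, the first two terms sum to $(1+o_m(1))\tau(m,p)$. Moreover, $\tau(m,p)\geq2(\log m+mp)/(m\log m)$. The ratio of the third term to $\tau(m,p)$ is therefore
\[
O\Big(\frac{\log(2+mp)}{\log m+mp}\Big)=o_m(1).
\]
So~\eqref{eq:sum} gives $T/n\geq(1-o_m(1))\tau(m,p)$. This proves (a), because $\tau(m,p)\leq1$ for large $m$.
\end{proof}

For part (b) we use two batches of tests, performed at the same time. The first recovers most statuses, and the second corrects the remaining errors; a similar division is used in~\cite{tran}. Our first batch uses random weighings as in~\cite{er}. The second uses the graph of Section~\ref{s:graph} as a cycle code, with the failure criterion studied in~\cite{dz}.

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
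If $p<m^{-2}$, then Theorem~\ref{thm:upper} applies. Otherwise put $b=\lfloor m/(2p)\rfloor$. Then $b\leq m^3$, $(m-1)/2\leq bp\leq m/2$ and $bh(p)\geq m-1$. After giving singletons to fewer than $mb$ individuals, we may assume that $mb$ divides $n$.

\emph{First batch.} Consider a block of $b$ individuals, and let $\mathcal T$ be the set of its status vectors with at most $bp+m^{2/3}$ infections. For large $m$, every test within the block returns the exact count on every vector of $\mathcal T$. By the Chernoff bound, the true vector lies outside $\mathcal T$ with probability at most $\exp(-m^{1/3}/2)$. Each vector of $\mathcal T$ has probability at least $2^{-bh(p)}p^{m^{2/3}}$, so
\[
\log|\mathcal T|\leq bh(p)+2m^{2/3}\log m .
\]
Put $J=\lceil m/\log^3m\rceil$, and test
\[
R=\Big\lceil\frac{2\,(bh(p)+3m^{2/3}\log m)}{\log J}\Big\rceil=(2+o_m(1))\frac{bh(p)}{\log m}
\]
independent, uniformly random subsets of the block. The decoder returns a vector of $\mathcal T$ consistent with the outcomes, if there is one, and an arbitrary vector otherwise.

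Two vectors at distance $j\geq1$ have equal counts on a random subset with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}\leq\min(1/2,j^{-1/2})$. Treating the cases $j\leq J$ and $j>J$ separately, we bound the error probability by
\[
\exp(-m^{1/3}/2)+(b+1)^J2^{-R}+|\mathcal T|\,J^{-R/2}.
\]
Here $J\log(b+1)=O(m/\log^2m)$ and $R=\Omega(m/\log m)$, and the last term is at most $2^{-m^{2/3}\log m}$. For large $m$, uniformly in $p$, some fixed choice of subsets therefore has error probability at most $m^{-3}$.

Use this choice on each of $n/b$ disjoint blocks, and let $\mathcal E$ be the set of wrongly labeled individuals. Put $\gamma=1/(16m^2)$. The blocks are independent, so for large $m$ we have $|\mathcal E|\leq2m^{-3}n\leq\gamma n$ with probability $1-o(1)$ as $n\to\infty$.

\emph{Second batch.} Add an independent copy of the random design of Section~\ref{s:graph}. Only the open edges remain to be corrected; let $\mathcal E'$ be the set of open edges in $\mathcal E$. By comparing the counts with the first estimate, the decoder learns the parity of the degree of each vertex in $\mathcal E'$. It flips the labels on a smallest set of open edges with these parities.

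If this set is not $\mathcal E'$, then its symmetric difference with $\mathcal E'$ is a nonempty edge-disjoint union of cycles of open edges. Each of these cycles has length greater than $g$. By minimality, one of them has at least half of its edges in $\mathcal E$.

Condition on $\mathcal E$, with $|\mathcal E|\leq\gamma n$, and on the matching of the slots. The assignment of individuals to edges is uniform, so any $s$ given edges all lie in $\mathcal E$ with probability at most $\gamma^s$. By~\eqref{eq:trails}, the correction fails with probability at most
\[
\sum_{r>g}(r+1)(m-1)^r\,2^r\gamma^{r/2}\leq\sum_{r>g}(r+1)2^{-r}=o(1).
\]
By Markov's inequality, we can fix a design with error probability $o(1)$ and
\[
\Big(\frac Rb+\frac2m+o(1)\Big)n
\]
tests. For $m\geq m_0(\eps)$ and large $n$, this is at most $(1+\eps)\tau(m,p)\,n$.
\end{proof}

\end{document}
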